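# Sharp worst-case error bounds for adaptive boundary control with simultaneous bulk criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** — The adaptive finite element method of Hoppe, Iliash, Iyyunni, and Sweilam for control constrained Neumann boundary control enforces five bulk criteria in each step. We show, on the unit square, that no choice of the five parameters gives it an algebraic rate in the worst case. Over normalized data for which the best meshes with $N$ triangles achieve the error $N^{-s}$, $0<s\le 1/2$, the worst-case error is at least of order $(\ln N)^{-s}$. Over the unit ball of $C^k$ it is at least $\exp(-C\sqrt{\ln N})$, even for data on which uniform refinement achieves $N^{-1/2}$. Both bounds hold for each of the state, the co-state, the control, and the co-control, with data depending on $N$ and on the parameters. We prove upper bounds of the same form for a bisection version of the method, which refines every marked edge and counts the oscillation of the control bounds on all edges. Two examples with fixed data attain these orders asymptotically in the co-control.

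**Keywords:** boundary control problems, control constraints, adaptive finite element methods, bulk criterion, separate marking, data oscillations, lower bounds

## 1. INTRODUCTION

Adaptive finite element methods driven by a single bulk criterion [8] are well understood. For elliptic boundary value problems they realize the best possible algebraic rate, with a constant that is uniform on the unit ball of the approximation class [5,17]. For the Poisson problem this is now known for every bulk parameter [7], and there are corresponding results for maximum marking [15]. For control constrained problems, we refer to [10,14] for convergence and to [11] for optimal rates in the case of the variational discretization.

Much less is known if several bulk criteria are imposed in the same step, as in [12,13,16]. The discussion and the experiments in [5, Section 6] show that separate marking for the estimator and the oscillation may produce suboptimal meshes, depending on the parameters. An abstract example with a single criterion and an arbitrarily small algebraic rate is given in [6]. The optimal separate marking in [4] is of a different kind, since it compares the estimator with the data error and treats only one of them in each step.

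Hoppe, Iliash, Iyyunni, and Sweilam [13] derived a reliable and efficient estimator for Neumann boundary control and combined it with five bulk criteria. We ask which convergence rate can be added to their results. On the unit square, the worst-case error with $N$ triangles is at least of order $(\ln N)^{-s}$ where $N^{-s}$ is possible, and at least $\exp(-C\sqrt{\ln N})$ for smooth data. This holds for all bulk parameters. For the bisection version of the method described in Section 3, both bounds are sharp up to the constants. To our knowledge, neither the failure of all algebraic rates for all parameters nor the exact worst-case order has been established before for a method with simultaneous bulk criteria.

The reason for the failure is that the criteria advance at unrelated speeds. The criterion for the boundary data can be kept busy with one edge per step, while another criterion makes the mesh grow exponentially. Our construction uses two known effects: a load may be invisible to the finite element space [16], and an unweighted data error need not decrease under subdivision [3].

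Sections 2 and 3 describe the problem and the algorithm, and Section 4 introduces the data classes. Section 5 contains the upper bounds, which need neither a fine initial mesh nor strict complementarity. Section 6 contains the lower bounds. Section 7 gives two examples whose data do not depend on $N$.

## 2. THE CONTROL PROBLEM AND ITS DISCRETIZATION

We use the geometry of the experiments in [13]. Let $\Omega=(0,1)^2$, $\Gamma_1=(0,1)\times\{0\}$, and $\Gamma_2=\partial\Omega\setminus\Gamma_1$. We identify $\Gamma_1$ with the unit interval, fix $c,\alpha>0$, and set

$$V:=\{v\in H^1(\Omega)\mid v|_{\Gamma_2}=0\},\qquad a(y,v):=\int_\Omega(\nabla y\cdot\nabla v+cyv)\,\mathrm dx .$$

The data are $f,y^d\in L^2(\Omega)$, $u^d\in L^2(\Gamma_1)$, and $\psi^{(1)}<\psi^{(2)}$ in $L^\infty(\Gamma_1)$. We write $g:=(u^d,\psi^{(1)},\psi^{(2)})$. The problem is to minimize

$$\tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\alpha2\|u-u^d\|_{0,\Gamma_1}^2$$

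subject to $\psi^{(1)}\le u\le\psi^{(2)}$ and the state equation (2.1a). In terms of the Lipschitz function $\Pi(t_1,t_2,t):=\max(t_1,\min(t_2,t))$, the state, co-state, control, and co-control are the unique solution of

$$a(y,v)=(f,v)_{0,\Omega}+(u,v)_{0,\Gamma_1},\quad v\in V,\tag{2.1a}$$

$$a(p,v)=(y^d-y,v)_{0,\Omega},\quad v\in V,\tag{2.1b}$$

$$u=\Pi(\psi^{(1)},\psi^{(2)},u^d+p/\alpha),\qquad \sigma=\alpha(u^d-u)+p.\tag{2.1c}$$

The solution of (2.1a) is nonpositive if $f,u\le0$, by the weak maximum principle. A sine expansion in $x_1$ shows that

$$\|y\|_{2,\Omega}\le C(\|f\|_{0,\Omega}+\|u\|_{1,\Gamma_1})\quad\text{if }u\in H^1_0(\Gamma_1).\tag{2.2}$$

The corresponding statements hold for (2.1b).

For a conforming triangulation $\mathscr T_h$, let $V_h\subset V$ be the space of continuous piecewise linear functions. Let $M_h$ be the $L^2(\Gamma_1)$-projection onto the edgewise constants. The discrete solution consists of $y_h,p_h\in V_h$, which satisfy the Galerkin versions of (2.1a), (2.1b) with the control $u_h$, and of

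$$u_h=\Pi\big(M_h\psi^{(1)},M_h\psi^{(2)},M_h(u^d+p_h/\alpha)\big),\qquad\sigma_h=\alpha(M_hu^d-u_h)+M_hp_h.\tag{2.3}$$

It is unique as well. As in [13], the error is

$$e_h:=\|y-y_h\|_{1,\Omega}+\|p-p_h\|_{1,\Omega}+\|u-u_h\|_{0,\Gamma_1}+\|\sigma-\sigma_h\|_{0,\Gamma_1}.\tag{2.4}$$

## 3. THE ADAPTIVE ALGORITHM

A *cell* $Z$ is a closed triangle or edge, and $h_Z$ is its diameter. There are five families of indicators. The first is defined on interior edges, the next two on edges in $\Gamma_1$, and the last two on triangles:

$$\begin{aligned}
\eta_{1,E}^2&:=h_E\|\nu_E\cdot[\nabla y_h]\|_{0,E}^2+h_E\|\nu_E\cdot[\nabla p_h]\|_{0,E}^2,\\
\eta_{2,E}^2&:=h_E\|u_h-\nu_E\cdot\nabla y_h\|_{0,E}^2+h_E\|\nu_E\cdot\nabla p_h\|_{0,E}^2+\|p_h-M_hp_h\|_{0,E}^2,\\
\eta_{3,E}^2&:=\|g-M_hg\|_{0,E}^2,\\
\eta_{4,T}^2&:=h_T^2\|f-cy_h\|_{0,T}^2+h_T^2\|y^d-y_h-cp_h\|_{0,T}^2,\\
\eta_{5,T}^2&:=h_T^2\|f-f_T\|_{0,T}^2+h_T^2\|y^d-y^d_T\|_{0,T}^2.
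\end{aligned}$$

Here, $\nu_E$ is a unit normal (exterior on $\Gamma_1$), and $f_T,y_T^d$ are integral means. Let $\eta_h^2$ be the sum of all squared indicators of the families 1, 2, and 4. Let $\mu_h^2$ and $osc_h^2$ be the sums for the families 3 and 5. By [13, Theorem 5.1],

$$e_h\le C(\eta_h+\mu_h),\tag{3.1}$$

where $C$ depends only on $c,\alpha$, and the shape regularity.

The initial mesh $\mathscr T_0$ consists of the four triangles cut out by the diagonals of $\Omega$. Quantities on the mesh $\mathscr T_\ell$ of level $\ell$ carry the index $\ell$, and $N_\ell:=\#\mathscr T_\ell$.

**Marking.** Fix $\Theta_1,\dots,\Theta_5\in(0,1)$. An edge in $\Gamma_1$ is active if $u_\ell$ equals one of the discrete bounds on it, and inactive otherwise. The set $\mathscr M_\ell$ of marked cells initially consists of all active edges with an inactive neighbor and all inactive edges with an active neighbor. We call this the *free boundary rule*. Then, for $i=1,\dots,5$, cells are added in order of decreasing $\eta_{i,Z}$, with ties broken arbitrarily, until

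$$\Theta_i\sum_Z\eta_{i,Z}^2\le\sum_{Z\in\mathscr M_\ell}\eta_{i,Z}^2.\tag{3.2}$$

In particular, criterion $i$ never adds a cell with $\eta_{i,Z}=0$.

**Refinement.** We consider two versions.

**(RG)** This is the rule of [13]. A triangle is selected if it is marked, if it has a marked edge in $\Gamma_1$, or if it does not meet $\Gamma_1$ and has two marked edges. Selected triangles are subdivided regularly into four congruent ones. For the closure we use the standard red-green procedure [1]. Green bisections are temporary, and the selection of a green half passes to its parent. A regular triangle is also subdivided if two of its edges carry hanging nodes or one edge carries more than one.

**(NVB)** All marked edges and all edges of marked triangles are bisected. The mesh is completed by newest vertex bisection, with the hypotenuses as refinement edges. The spaces $V_\ell$ are then nested, and $N_\ell\le4^{\ell+1}$.

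**Remark 3.1.** The marking in [13] differs in two details. Cells are ranked by the largest single term in $\eta_{i,Z}^2$. Moreover, on the left-hand side of criterion 3, the oscillation of the bounds is counted only on active edges. The proofs in Sections 6 and 7 apply unchanged to that variant. For upper bounds, all edges have to be counted. Indeed, if $f=y^d=u^d=0$, $\psi^{(1)}=-1$, and $\psi^{(2)}=(1+2\cos2\pi x_1)/4$, the variant marks nothing, although $u\ne0=u_0$.

Dyadic intervals are the intervals $[i2^{-j},(i+1)2^{-j}]\subset[0,1]$. Two intervals, or two planar sets, *overlap* if their intersection has positive measure. We denote by $h_\ell$ the function with $h_\ell|_T=h_T$, $T\in\mathscr T_\ell$.

**Lemma 3.1.** *Both versions have the following properties.*

(i) *The edges in $\Gamma_1$ form nested partitions into dyadic intervals, and marked edges in $\Gamma_1$ are bisected.*

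(ii) *We have $h_{\ell+1}\le h_\ell$ almost everywhere, and $h_{\ell+1}^2\le h_\ell^2/2$ on marked triangles.*

(iii) *There is an absolute constant $\Lambda\ge2$, which we take to be a power of two, such that for each cell $Z$ of $\mathscr T_\ell$ that is not a cell of $\mathscr T_0$, some cell $D$ marked before level $\ell$ satisfies*

$$\operatorname{diam}(Z\cup D)\le\Lambda h_Z.\tag{3.3}$$

*In particular, all cells of $\mathscr T_\ell$ have diameter at least $\Lambda^{-\ell}/2$.*

**Proof.** Assertions (i) and (ii) follow from the definitions. For (RG), note that a regular triangle of generation $j$ has diameter $2^{-j}$, and that its green halves have diameters in $[2^{-j-1/2},2^{-j}]$.

Assertion (iii) is the usual locality of the closure (cf. [2]). For (NVB), each bisected edge is joined to a marked edge, or to an edge of a marked triangle, by a chain of touching edges whose lengths decrease by the factor $\sqrt2$. Each new cell lies in a triangle of comparable size whose hypotenuse is bisected. A geometric series gives (3.3).

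For (RG), let $S_j$ be the set of regular triangles of generation $j$ subdivided so far. A triangle enters $S_j$ for one of three reasons:

- It is selected. Then it contains a marked cell.
- One of its edges carries several hanging nodes. Then it touches a member of $S_{j+1}$.
- Two of its edges carry hanging nodes. Then all its vertices are vertices of earlier members of $S_j$.

Hence, every member of $S_j$ touches a member of the first or second kind. By downward induction on $j$, it lies within distance $C2^{-j}$ of a marked cell of diameter at most $2^{-j}$. Finally, each new cell lies in a regular triangle of comparable size that belongs to, or touches a member of, the set $S_j$ of its own generation. □

## 4. THE DATA CLASSES

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $c,\alpha$, the $\Theta_i$, and the exponents $s,k$ below. In this section, the constants depend only on $c$ and $\alpha$.

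We call the data *normalized* if $f,y^d,u^d$ have $L^2$-norm at most one and $|\psi^{(1)}|,|\psi^{(2)}|\le1$. For $0<s\le1/2$ and integers $k\ge1$, we consider three classes:

- $\mathbb A^s$ consists of the normalized data such that, for every $N\ge4$, some conforming newest vertex bisection refinement of $\mathscr T_0$ with at most $N$ triangles satisfies $e_h+\mu_h+osc_h\le N^{-s}$.
- $\mathbb A^s_\infty$ consists of the data in $\mathbb A^s$ with $|u^d|\le1$.
- $\mathbb B^k$ consists of the $C^k$ data whose derivatives of orders $0,\dots,k$ are bounded by one.

The worst-case error of the algorithm on a class $\mathbb D$ is

$$\mathcal E(N,\mathbb D):=\sup_{\text{data in }\mathbb D}\ \inf\{e_\ell\mid N_\ell\le N\},\qquad N\ge4.$$

For a partition $P$ of $[0,1]$ into dyadic intervals, let $\mu(P)$ be the $L^2$-distance of $g$ from the functions that are piecewise constant on $P$. We set $\mu^*(n):=\min_{\#P\le n}\mu(P)$. For data in $\mathbb A^s\cup\mathbb B^1$, we have

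$$\mu^*(n)\le2n^{-s},\qquad n\ge1.\tag{4.1}$$

For $\mathbb A^s$ this follows from the definition, and for $\mathbb B^1$ from Poincaré's inequality on uniform partitions.

**Lemma 4.1.** *Let*

$$b_h:=\inf_{v\in V_h}\|y-v\|_{1,\Omega}+\inf_{v\in V_h}\|p-v\|_{1,\Omega}+\|p-M_hp\|_{0,\Gamma_1}+\mu_h.$$

*Then $e_h\lesssim b_h\lesssim e_h+\mu_h$.*

**Proof.** This is a standard argument of Céa type. Define $\hat u$ like $u_h$ in (2.3), with $p$ in place of $p_h$. Let $\hat y,\hat p\in V_h$ be the discrete state and co-state belonging to $\hat u$. Since $\Pi$ is Lipschitz continuous, $\|u-\hat u\|_{0,\Gamma_1}\lesssim b_h$. The stability of the Galerkin equations then gives $\|y-\hat y\|_{1,\Omega}+\|p-\hat p\|_{1,\Omega}\lesssim b_h$.

Adding the variational inequalities for the projections $u_h$ and $\hat u$, we obtain

$$\alpha\|u_h-\hat u\|_{0,\Gamma_1}^2\le(p_h-p,u_h-\hat u)_{0,\Gamma_1}=-\|y_h-\hat y\|_{0,\Omega}^2+(\hat p-p,u_h-\hat u)_{0,\Gamma_1}.$$

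Thus $\|u-u_h\|_{0,\Gamma_1}\lesssim b_h$, and the same bound follows for the state and the co-state. Further,

$$\sigma-\sigma_h=\alpha(u^d-M_hu^d)-\alpha(u-u_h)+(p-M_hp_h).\tag{4.2}$$

This yields the bound for the co-control. It also yields $\|p-M_hp\|_{0,\Gamma_1}\le\|p-M_hp_h\|_{0,\Gamma_1}\lesssim e_h+\mu_h$, which proves the second inequality. □

**Lemma 4.2.** *Let $\omega:=\|y\|_{2,\Omega}+\|p\|_{2,\Omega}+\|f\|_{0,\Omega}+\|y^d\|_{0,\Omega}$ be finite. On a refinement of $\mathscr T_0$ of either type with maximal diameter $h$,*

$$e_h+\mu_h+osc_h\lesssim h\omega+\mu_h.\tag{4.3}$$

*Moreover, there is $\tau_0>0$ such that normalized data belong to $\mathbb A^s$ if $\omega\le\tau_0$ and $\mu^*(n)\le\tau_0n^{-s}$ for all $n\ge1$.*

**Proof.** Lemma 4.1, interpolation, and $\|p\|_{1,\Gamma_1}\lesssim\|p\|_{2,\Omega}$ give (4.3). Given $P$ with $\#P\le n$, refine $\mathscr T_0$ uniformly until $h\le n^{-1/2}$. Then bisect at most $n$ edges in $\Gamma_1$, one after the other, so that the boundary partition refines $P$. By [2, Theorem 2.4], the total number of triangles created by newest vertex bisection is bounded by a fixed multiple of the number of requested bisections. Hence, the mesh has $O(n)$ triangles. We apply (4.3) with $n$ proportional to $N$, and use $\mathscr T_0$ for bounded $N$. □

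## 5. UPPER BOUNDS FOR THE ERROR

Throughout this section, the refinement is (NVB). We set $\xi_\ell:=\eta_\ell+\mu_\ell$ and

$$\delta(\ell,\ell'):=\|y_\ell-y_{\ell'}\|_{1,\Omega}+\|p_\ell-p_{\ell'}\|_{1,\Omega}+\|u_\ell-u_{\ell'}\|_{0,\Gamma_1}.$$

The sequence $\mu_\ell$ is nonincreasing. We first show that its decay governs that of the error.

**Lemma 5.1.** *There is $\vartheta<1$ such that for all $\ell<\ell'$*

$$\eta_{\ell'}\le\vartheta\eta_\ell+C\delta(\ell,\ell'),\qquad\xi_{\ell'}\lesssim\xi_\ell.\tag{5.1}$$

**Proof.** We use the estimator reduction argument of [5]. Evaluate the estimator of $\mathscr T_{\ell'}$ at $(y_\ell,p_\ell,u_\ell)$. Edges inside triangles of $\mathscr T_\ell$ carry no jumps. The squared contribution of a cell of $\mathscr T_\ell$ does not increase, and that of a marked cell is at least halved. This includes the term $\|p_\ell-M_{\ell'}p_\ell\|_{0,E}^2$, because $p_\ell$ is affine on $E$. By (3.2), the result is at most $\vartheta\eta_\ell$ with $\vartheta^2=1-\min_i\Theta_i/2$. By inverse estimates, passing to $(y_{\ell'},p_{\ell'},u_{\ell'})$ changes it by at most $C\delta(\ell,\ell')$.

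Since $b_{\ell'}\le b_\ell$, Lemma 4.1 and (3.1) give $\delta(\ell,\ell')\le e_\ell+e_{\ell'}\lesssim\xi_\ell$. This proves the second inequality. □

Compactness was used in [9] to avoid a fine initial mesh. We use it in a covering argument, so that the constants do not depend on the data.

**Lemma 5.2.** *There are $n\in\mathbb N$ and $C>0$, independent of the data, such that*

$$\xi_{\ell+n}\le\tfrac12\xi_\ell+C\mu_\ell,\qquad\ell\ge0.\tag{5.2}$$

**Proof.** By (5.1), we may assume $\xi_\ell>0$. The triples

$$(y-y_{\ell'},\,p-p_{\ell'},\,u-u_{\ell'})/\xi_\ell,\qquad\ell'\ge\ell,$$

lie in a ball of $V\times V\times L^2(\Gamma_1)$ whose radius is independent of the data. The natural maps $V\to L^2(\Omega)$, $V\to L^2(\Gamma_1)$, and $L^2(\Gamma_1)\to V^*$ are compact. For $\varepsilon>0$, the ball is therefore covered by a finite number $K(\varepsilon)$ of sets of diameter at most $\varepsilon$ in the sum of these weaker seminorms.

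Let $m\in\mathbb N$ and $n:=mK(\varepsilon)$. By the pigeonhole principle, there are levels $\ell\le\ell_0<\dots<\ell_m\le\ell+n$ with

$$\|y_{\ell_i}-y_{\ell_0}\|_{0,\Omega}+\|p_{\ell_i}-p_{\ell_0}\|_{0,\Gamma_1}+\|u_{\ell_i}-u_{\ell_0}\|_{V^*}\le\varepsilon\xi_\ell.\tag{5.3}$$

Let $\bar y\in V$ solve (2.1a) with $u_{\ell_0}$ in place of $u$, and let $\bar p\in V$ solve (2.1b) with $y_{\ell_0}$ in place of $y$. Let $R_i$ be the $a$-orthogonal projection onto $V_{\ell_i}$. Then $R_0\bar y=y_{\ell_0}$, $R_0\bar p=p_{\ell_0}$, and by (5.3)

$$\|y_{\ell_i}-R_i\bar y\|_{1,\Omega}+\|p_{\ell_i}-R_i\bar p\|_{1,\Omega}\lesssim\varepsilon\xi_\ell.$$

Together with (2.3) and (5.3), this gives $\delta(\ell_{i-1},\ell_i)\lesssim d_i+\varepsilon\xi_\ell+\mu_\ell$, where

$$d_i:=\|(R_i-R_{i-1})\bar y\|_{1,\Omega}+\|(R_i-R_{i-1})\bar p\|_{1,\Omega}+\|(M_{\ell_i}-M_{\ell_{i-1}})p_{\ell_0}\|_{0,\Gamma_1}.$$

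The increments of nested orthogonal projections are orthogonal. Therefore,

$$\sum_{i=1}^md_i^2\lesssim\|\bar y-y_{\ell_0}\|_{1,\Omega}^2+\|\bar p-p_{\ell_0}\|_{1,\Omega}^2+\|p_{\ell_0}-M_{\ell_0}p_{\ell_0}\|_{0,\Gamma_1}^2\lesssim e_{\ell_0}^2+\eta_{\ell_0}^2\lesssim\xi_\ell^2.$$

Summing the first inequality in (5.1) over the pairs $(\ell_{i-1},\ell_i)$, we find

$$(1-\vartheta)\sum_{i=1}^m\eta_{\ell_i}\lesssim(\sqrt m+m\varepsilon)\xi_\ell+m\mu_\ell.$$

Hence, $\xi_{\ell+n}\lesssim\min_i\xi_{\ell_i}\lesssim(m^{-1/2}+\varepsilon)\xi_\ell+\mu_\ell$, with constants independent of $m$ and $\varepsilon$. It remains to choose $m$ large and $\varepsilon$ small. □

**Lemma 5.3.** *If (4.1) holds, then $\mu_\ell\lesssim(1+\ell)^{-s}$. If, in addition, the components of $g$ are bounded by one, then $\mu_\ell\lesssim\exp(-\sqrt\ell/C)$.*

**Proof.** Given a dyadic partition $P$, call a dyadic interval *coarse* if it properly contains a member of $P$. There are $\#P-1$ coarse intervals. On any level, the edges that are not coarse lie in members of $P$, so that they contribute at most $\mu(P)^2$ to $\mu_\ell^2$. By Lemma 3.1(i), each dyadic interval is marked at most once.

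Let $P$ realize $\mu^*(\ell+1)$. On some level $\ell'\le\ell$, no coarse edge is marked. Then $\Theta_3\mu_\ell^2\le\Theta_3\mu_{\ell'}^2\le\mu(P)^2$, which proves the first assertion.

For the second one, let $\varepsilon=2^{-j}$, $j\ge0$. We bound the number $L_j$ of levels with $\varepsilon<\mu_\ell\le2\varepsilon$. By (4.1), there is $P$ with $\mu(P)^2\le\Theta_3\varepsilon^2/4$ and $\#P\lesssim\varepsilon^{-1/s}$. Set $H:=\Theta_3\varepsilon^2/(12\#P)$. Since $|g|^2\le3$, the coarse edges shorter than $H$ contribute at most $\Theta_3\varepsilon^2/4$. On each of the levels in question, the marked edges of length at least $H$ therefore contribute at least $\Theta_3\varepsilon^2/2$.

Let $\ell_0$ be the first of these levels and $r:=g-M_{\ell_0}g$. Then $\eta_{3,E}\le\|r\|_{0,E}$ on all levels $\ell\ge\ell_0$. Almost every point lies in at most $1+\log_2(1/H)$ dyadic intervals of length at least $H$. Summation over the levels gives

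$$L_j\,\Theta_3\varepsilon^2/2\le(1+\log_2(1/H))\|r\|_{0,\Gamma_1}^2\lesssim(1+j)\varepsilon^2.$$

Thus $L_j\lesssim1+j$. Since $\mu_0\le2$, we conclude that $\mu_\ell\le2^{-j}$ for $\ell\ge C(1+j)^2$. □

For normalized data, $\xi_0\lesssim1$. Iterating (5.2) from level $\lfloor\ell/2\rfloor$ and using (3.1) and (5.1), we obtain $e_\ell\lesssim2^{-\ell/(2n)}+\mu_{\lfloor\ell/2\rfloor}$. With Lemma 5.3, this proves:

**Theorem 5.1.** *Consider the algorithm with refinement (NVB) and arbitrary $\Theta_1,\dots,\Theta_5\in(0,1)$, and let $0<s\le1/2$. There is $C$, depending only on $c,\alpha,s$, and the $\Theta_i$, such that for all $\ell\ge0$*

$$e_\ell\le C(1+\ell)^{-s}\quad\text{on }\mathbb A^s,\qquad e_\ell\le C\exp(-\sqrt\ell/C)\quad\text{on }\mathbb A_\infty^s\cup\mathbb B^1.$$

## 6. LOWER BOUNDS FOR THE ERROR

From now on, the refinement is either (RG) or (NVB). A dyadic interval is *resolved* on a level if it is a union of edges. Otherwise, the interval and its dyadic parent lie in a single edge.

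Let $J_0,J_1,\dots$ be finitely or infinitely many dyadic intervals such that the parent of each overlaps none of the others. We set

$$G:=\sum_jq^j|J_j|^{-1/2}\chi_{J_j},\qquad0<q\le\tfrac16\sqrt{1-\Theta_3}.\tag{6.1}$$

Let $t_j$ be the first level on which $J_0,\dots,J_{j-1}$ are all resolved, with $t_0=0$. For $t_j\le\ell<t_{j+1}$, the first unresolved interval is $J_j$. We call the edge that contains it the *leading edge*. The next two lemmas show that criterion 3 treats the intervals one at a time, and that each of them takes many steps.

**Lemma 6.1.** *Let $t_j\le\ell<t_{j+1}$, $A>0$, and $g=(AG,0,0)+r$ with $\|r-M_\ell r\|_{0,\Gamma_1}\le Aq^{j+1}$. Then the leading edge $E$ satisfies*

$$\|u^d-M_\ell u^d\|_{0,E}\ge Aq^j/2,\tag{6.2}$$

*and criterion 3 adds no edge other than $E$.*

**Proof.** On the parent of $J_j$, the $L^2$-distance of $G$ from the constants is $q^j/\sqrt2$. Since $q\le1/6$, this implies (6.2).

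Outside $E$, only the terms of (6.1) with index greater than $j$ contribute to $G-M_\ell G$. Their sum has norm at most $2q^{j+1}$. Hence, all contributions to $\mu_\ell^2$ other than $\|u^d-M_\ell u^d\|_{0,E}^2$ add up to at most

$$(3Aq^{j+1})^2\le(1-\Theta_3)(Aq^j/2)^2.$$

Thus $E$ is ranked first and satisfies criterion 3 on its own. □

**Lemma 6.2.** *Let $t_{j+1}<\infty$ and $0<\varrho\le1$. Suppose that each cell marked before level $t_{j+1}$ either contains a point at distance at least $\varrho$ from $J_j$, or is the leading edge of a level $\ell\ge t_j$. Then*

$$|J_j|\ge\varrho\,\Lambda^{-(t_{j+1}-t_j)-1}.$$

**Proof.** We show by induction on $\ell\in[t_j,t_{j+1}]$ that each edge $E$ of level $\ell$ overlapping $J_j$ satisfies $h_E\ge\varrho\Lambda^{t_j-\ell-1}$. This is clear if $E=[0,1]$. Otherwise, let $D$ be as in (3.3). In the first case of the hypothesis, $\Lambda h_E\ge\varrho$. In the second case, $D$ contains $J_j$, and the induction hypothesis gives $\Lambda h_E\ge h_D\ge\varrho\Lambda^{t_j-\ell}$. Finally, on level $t_{j+1}$ the interval $J_j$ contains an edge. □

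The growth of the mesh will be caused by an arbitrarily small load.

**Lemma 6.3.** *Let $Q:=(0,1)\times(1/2,1)$ and $L\in\mathbb N$. There is $\phi\in C_0^\infty(Q)$ with the following property. If $T$ is a triangle of any mesh obtainable from $\mathscr T_0$ in at most $L$ refinement steps, then $\phi$ and $\Delta\phi$ are orthogonal to the affine functions on $T$, and*

$$\|-\Delta\phi+c\phi\|_{0,T}^2+\|\phi\|_{0,T}^2=|T\cap Q|.\tag{6.3}$$

**Proof.** There are only finitely many such meshes. The lines through their edges divide $Q$ into finitely many open polygons $O$. For each of them, choose $0\ne v_O\in C_0^\infty(O)$. Then $\phi_O:=\Delta v_O$ is nonzero, and both $\phi_O$ and $\Delta\phi_O$ are orthogonal to the affine functions. Scale $v_O$ so that $\|-\Delta\phi_O+c\phi_O\|_{0,O}^2+\|\phi_O\|_{0,O}^2=|O|$, and set $\phi:=\sum_O\phi_O$. □

We now define the data. Let $m\ge1$ be a power of two, $K\in\mathbb N$, and $L:=mK$. In (6.1), we take $q=\sqrt{1-\Theta_3}/6$ and

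$$J_j:=[a_j,a_j+w],\qquad a_j:=\frac12+\frac j{2m},\qquad w:=\frac{\Lambda^{-K-1}}{2m},\qquad0\le j<m.$$

Let $\tilde G\ge0$ be supported in $[1/2,1]$ and satisfy $\|\tilde G-G\|_{0,\Gamma_1}\le q^m/2$. Set $J_*:=[0,1/(8\Lambda)]$. Fix a smooth function $\zeta$ with support in the interior of $J_*$, with mean value zero, and with $\max|\zeta|=-\min\zeta=2$. With $\phi$ from Lemma 6.3, we set

$$\begin{gathered}
\psi^{(1)}:=-1,\qquad\psi^{(2)}:=0,\qquad u^d:=A\tilde G+\varepsilon(1+\zeta),\qquad\varepsilon:=\kappa Aq^m,\\
f:=\gamma(-\Delta\phi+c\phi),\qquad y^d:=\gamma\phi.
\end{gathered}\tag{6.4}$$

Here $0<A\le1$, $0<\kappa\le1/4$, and $\gamma>0$. The function $\tilde G$ occupies criterion 3, and $\phi$ drives criterion 4. The function $\zeta$ makes the optimal control nonzero without affecting the discrete solutions.

**Lemma 6.4.** *For the data (6.4), we have*

$$y_\ell=p_\ell=0,\quad u_\ell=0,\quad\mu_\ell\ge Aq^m/2\qquad\text{for }\ell<L,\tag{6.5}$$

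$$N_\ell\ge\tfrac12\exp(\Theta_4L/2)\qquad\text{for }\ell\ge L.\tag{6.6}$$

**Proof.** We claim that on each level $\ell<\min(L,t_m)$ the relations in (6.5) hold, and that every marked cell is the leading edge or a triangle overlapping $Q$. Suppose this is true on all earlier levels.

If an edge $E$ of level $\ell$ were contained in $J_*$, then (3.3) would give $1/4\le\operatorname{diam}(E\cup D)\le1/8$. Hence, $J_*$ lies in a single edge. It follows that $M_\ell\zeta=0$ and $M_\ell u^d\ge\varepsilon>0$. By Lemma 6.3, $f$ and $y^d$ are orthogonal to $V_\ell$. Thus $y_\ell=p_\ell=0$, $u_\ell=0$ is the discrete solution.

All edges in $\Gamma_1$ are active, so that the free boundary rule marks nothing. The families 1 and 2 vanish. The families 4 and 5 vanish on triangles that do not overlap $Q$. Lemma 6.1 applies, since

$$\|r-M_\ell r\|_{0,\Gamma_1}\le Aq^m/2+2\varepsilon\le Aq^m.$$

This proves the claim.

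Suppose that $t_m<L$. By the claim, Lemma 6.2 applies to each $j<m$ with $\varrho=1/(2m)$ and gives $t_{j+1}-t_j\ge K$. Then $t_m\ge mK=L$, a contradiction. This proves (6.5).

For $\ell<L$, (6.3) and (6.5) give $\eta_{4,T}^2=\gamma^2h_T^2|T\cap Q|$. Set $X_\ell:=\int_Qh_\ell^2\,\mathrm dx$, so that $X_0=1/2$. Criterion 4 and Lemma 3.1(ii) imply $X_{\ell+1}\le(1-\Theta_4/2)X_\ell$ for $\ell<L$. For $\ell\ge L$, the Cauchy–Schwarz inequality now yields

$$\frac1{4N_\ell}\le\sum_{T\in\mathscr T_\ell}|T\cap Q|^2\le X_\ell\le X_L\le\tfrac12\exp(-\Theta_4L/2).\qquad\square$$

**Lemma 6.5.** *There is $\kappa>0$, independent of $m,K,A,\tilde G$, such that for all sufficiently small $\gamma>0$ the data (6.4) have the following properties. The quantity $\omega$ of Lemma 4.2 satisfies $\omega\lesssim A$. On each level $\ell<L$, each of the four terms in (2.4) is $\gtrsim Aq^m$.*

**Proof.** Let $\tilde y:=y-\gamma\phi$. Then

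$$a(\tilde y,v)=(u,v)_{0,\Gamma_1},\qquad a(p,v)=-(\tilde y,v)_{0,\Omega},\qquad v\in V.\tag{6.7}$$

Since $u\le0$, we have $\tilde y\le0$ and $p\ge0$. Set $\zeta_-:=\min(1+\zeta,0)$. This is a fixed nonzero function in $H_0^1(\Gamma_1)$ with values in $[-1,0]$, and $\min(u^d,0)=\varepsilon\zeta_-$. From $p\ge0$ and (2.1c), we obtain

$$u=\Pi(-1,0,\varepsilon\zeta_-+p/\alpha),\qquad\varepsilon\zeta_-\le u\le0,\qquad|u-\varepsilon\zeta_-|\le p/\alpha.\tag{6.8}$$

Thus $\|u\|_{0,\Gamma_1}\le\varepsilon$, and (2.2) gives $\|p\|_{2,\Omega}\lesssim\varepsilon$. By (6.8), $u\in H_0^1(\Gamma_1)$ and $\|u\|_{1,\Gamma_1}\lesssim\varepsilon$. Hence, $\|\tilde y\|_{2,\Omega}\lesssim\varepsilon$, and $\omega\lesssim A$ for small $\gamma$.

The equations (6.7) define a bounded linear operator $B:L^2(\Gamma_1)\to V$, $Bu=p$. It is injective, because $(Bu,u)_{0,\Gamma_1}=-\|\tilde y\|_{0,\Omega}^2$ and $\tilde y=0$ implies $u=0$. By (6.8),

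$$\varepsilon\|B\zeta_-\|_{1,\Omega}\le\|p\|_{1,\Omega}+C\|u-\varepsilon\zeta_-\|_{0,\Gamma_1}\lesssim\|p\|_{1,\Omega}.$$

Consequently,

$$\varepsilon\lesssim\|p\|_{1,\Omega}\lesssim\|\tilde y\|_{1,\Omega}\lesssim\|u\|_{0,\Gamma_1}\le\varepsilon,$$

with constants independent of $\kappa$. For small $\gamma$, also $\|y\|_{1,\Omega}\gtrsim\varepsilon$. In view of (6.5), the first three errors are $\gtrsim\kappa Aq^m$. Finally, (4.2) and (6.5) give

$$\|\sigma-\sigma_\ell\|_{0,\Gamma_1}\ge\alpha\mu_\ell-C\varepsilon\ge(\alpha/2-C\kappa)Aq^m.$$

We fix $\kappa\le\min(1/4,\alpha/(4C))$. □

Two choices of $m$ and $K$ now give the main result.

**Theorem 6.1.** *Consider the algorithm with refinement (RG) or (NVB) and arbitrary $\Theta_1,\dots,\Theta_5\in(0,1)$. Let $0<s\le1/2$ and $k\ge1$. There is $C$, depending only on $c,\alpha,s,k$, and the $\Theta_i$, such that the following holds for every $N\ge4$.*

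(a) *There are data in $\mathbb A^s$ with constant bounds for which each of the four terms in (2.4) is at least $C^{-1}(\ln N)^{-s}$ on every level with $N_\ell\le N$.*

(b) *There are data in $\mathbb B^k\cap\mathbb A_\infty^{1/2}$ with constant bounds for which each of the four terms in (2.4) is at least $\exp(-C\sqrt{\ln N})$ on every level with $N_\ell\le N$. For the same data, $e_h\le(\#\mathscr T_h)^{-1/2}$ on every uniform refinement of $\mathscr T_0$.*

**Proof.** Let $L_0:=\lceil(2/\Theta_4)\ln(4N)\rceil$. If $L=mK\ge L_0$, then (6.6) shows that $N_\ell\le N$ implies $\ell<L$. By Lemma 6.5, the four errors are then $\gtrsim Aq^m$. Below, $\tau>0$ is a small constant independent of $N$. The factor $\gamma$ is chosen last, so small that Lemma 6.5 applies and $f,y^d$ have $C^k$-norm at most one.

(a) Take $m=1$, $K=L_0$, $\tilde G=G$, and $A=\tau L_0^{-s}$. The function $G$ has $L^2$-norm one and is piecewise constant on a dyadic partition with $O(L_0)$ intervals. Taking the common refinement with a uniform partition, we get $\mu^*(n)\lesssim A/n$ for $n\ge CL_0$. For all other $n$, we have $\mu^*(n)\lesssim A\lesssim\tau n^{-s}$. Moreover, $\omega+\|u^d\|_{0,\Gamma_1}\lesssim\tau$. By Lemma 4.2, the data belong to $\mathbb A^s$ for small $\tau$. Finally, $Aq\gtrsim(\ln N)^{-s}$.

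(b) Let $m=K$ be the smallest power of two with $m^2\ge L_0$, and set $\theta:=q^{2m}/16$. Choose $\beta\in C_0^\infty(0,1)$ with $0\le\beta\le1$, $\beta=1$ on $[\theta,1-\theta]$, and $\|\beta\|_{C^k}\lesssim\theta^{-k}$. Define

$$\tilde G(x):=w^{-1/2}\sum_{j<m}q^j\beta\big((x-a_j)/w\big).$$

Then $\|\tilde G-G\|_{0,\Gamma_1}^2\le4\theta=q^{2m}/4$, as required. Moreover,

$$\|\tilde G\|_{C^k}\lesssim w^{-1/2}(\theta w)^{-k}\le\exp(C_1m),$$

where $C_1$ is independent of $N$. Take $A:=\tau\exp(-C_1m)$. Then $\|u^d\|_{C^k}+\omega\lesssim\tau$ and $\mu^*(n)\lesssim\tau/n$. For small $\tau$, the data belong to $\mathbb B^k\cap\mathbb A_\infty^{1/2}$ by Lemma 4.2, and (4.3) gives the assertion on uniform refinement. Since $m\lesssim\sqrt{\ln N}$, we have $Aq^m\ge\exp(-C\sqrt{\ln N})$. □

For (NVB), the level $\ell=\lfloor\log_4N\rfloor-1$ satisfies $N_\ell\le N$. Theorems 5.1 and 6.1 therefore determine the worst-case error.

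**Corollary 6.1.** *Let the refinement be (NVB), $\Theta_1,\dots,\Theta_5\in(0,1)$, $0<s\le1/2$, and $k\ge1$. For all $N\ge4$,*

$$C^{-1}(\ln N)^{-s}\le\mathcal E(N,\mathbb A^s)\le C(\ln N)^{-s}.$$

*For $\mathbb D=\mathbb A_\infty^s$ and for $\mathbb D=\mathbb B^k$,*

$$\exp(-C\sqrt{\ln N})\le\mathcal E(N,\mathbb D)\le C\exp(-\sqrt{\ln N}/C).$$

Thus boundedness of $u^d$ improves the worst-case order, whereas any finite amount of additional smoothness affects only the constants in the last line.

## 7. EXAMPLES WITH FIXED DATA

The data in Theorem 6.1 depend on $N$. We now show that, for the co-control, both orders also occur asymptotically with fixed data. The refinement is (RG) or (NVB), and $\tau>0$ is again a small constant.

**Example 1 (one problem for all bulk parameters).**

Let $0<s\le1/2$ and

$$f=-\tau x_1,\quad y^d=0,\quad\psi^{(1)}=-1,\quad\psi^{(2)}=0,\quad u^d=\tau\sum_{j\ge1}2^{j/2}j^{-s-1/2}\chi_{[2^{-j},2^{1-j}]}.$$

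*These data belong to $\mathbb A^s$. For every choice of the $\Theta_i$, we have $N_\ell\to\infty$ and $\|\sigma-\sigma_\ell\|_{0,\Gamma_1}\gtrsim(\ln N_\ell)^{-s}$ for all large $\ell$.*

**Proof.** The maximum principle gives $y\le0\le p$. Hence, $u=0$, $\sigma=\alpha u^d+p$, and $\omega\lesssim\tau$. On $I_n:=[0,2^{-n}]$, the squared $L^2$-distance of $u^d/\tau$ from the constants is

$$\sum_{j>n}j^{-2s-1}-2^n\Big(\sum_{j>n}2^{-j/2}j^{-s-1/2}\Big)^2=\frac{n^{-2s}}{2s}+O(n^{-2s-1}).\tag{7.1}$$

The rest of $\Gamma_1$ consists of $n$ dyadic intervals on which $u^d$ is constant. Thus $\mu^*(n)\lesssim\tau n^{-s}$, and Lemma 4.2 applies with $\tau$ independent of the $\Theta_i$.

If $2^{-n}=\Lambda^{-\ell}/2$, then $\sigma_\ell$ is constant on $I_n$ by Lemma 3.1. Since $p$ is bounded, (7.1) gives $\|\sigma-\sigma_\ell\|_{0,I_n}\gtrsim\ell^{-s}$ for large $\ell$.

By shape regularity, $\eta_{5,T}^2$ is bounded above and below by fixed multiples of $\tau^2h_T^4|T|$. Criterion 5 and Lemma 3.1(ii) show that $\int_\Omega h_\ell^4\,\mathrm dx$ decreases by a fixed factor in each step. This integral is at least $\sum_T|T|^3\ge N_\ell^{-2}$. Hence, $\ell\lesssim\ln N_\ell$. □

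**Example 2 (bounded data and the free boundary rule).**

Let $\mathscr F_0:=\{[1/2,1]\}$, and let $\mathscr F_{n+1}$ consist of the first and third quarters of the members of $\mathscr F_n$. Let $U$ be the union of the fourth quarters of all these intervals. In (6.1), take

$$J_j:=[a_j,\,a_j+\tfrac12a_j\Lambda^{-j-2}],\quad a_j:=2^{-j-2},\quad j\ge0,\qquad q:=\min\big(\tfrac16\sqrt{1-\Theta_3},\,(2\Lambda)^{-1/2}\big).$$

Then $G$ is bounded. With $\delta_0:=\inf_{j\ge0}q^{j+1}2^{j^2/12}>0$, set

$$f=y^d=0,\qquad u^d=\tau G,\qquad\psi^{(1)}=-1,\qquad\psi^{(2)}=\tau\delta_0\chi_U.$$

*These data, which depend on $\Theta_3$, belong to $\mathbb A_\infty^{1/2}$. We have $N_\ell\to\infty$ and $\|\sigma-\sigma_\ell\|_{0,\Gamma_1}\ge\exp(-C\sqrt{\ln N_\ell})$ for all $\ell\ge1$.*

**Proof.** On $[0,1/2]$ we have $\psi^{(2)}=0\le u^d$, and on $[1/2,1]$ we have $u^d=0\le\psi^{(2)}$. Hence, $y=p=0$, $u=0$, and $\sigma=\alpha u^d$. A dyadic partition with $O(2^n)$ intervals resolves $J_0,\dots,J_{n-1}$ and all members of $\mathscr F_n$, whose total length is $2^{-n-1}$. It satisfies $\mu(P)\lesssim\tau2^{-n/2}$. Lemma 4.2 shows that the data belong to $\mathbb A_\infty^{1/2}$.

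The functions in $V_0$ vanish on $\Gamma_1$. Thus $y_0=p_0=0$, and the only cell marked on level 0 is the edge $[0,1]$. For $\ell\ge1$, the point $1/2$ is a node, so that $y_\ell=p_\ell=0$ and $u_\ell=0$. Only criterion 3 and the free boundary rule act. An edge is inactive if and only if it overlaps $U$. In particular, all edges marked by the free boundary rule meet $[1/2,1]$.

We claim that on all levels $\ell\ge3n+1$ each $I\in\mathscr F_n$ is resolved, and that the edge immediately to its left is active. This is clear for $n=0$. Suppose it holds for $n$. The leftmost edge in $I$ overlaps $U$ and is therefore bisected in every step. After two steps, the first and second quarters of $I$ are resolved. The second quarter does not overlap $U$, whereas the edge to its right does. One more step thus resolves the third quarter. This proves the claim, and it follows that

$$\ell\lesssim\ln N_\ell,\qquad\|\chi_U-M_\ell\chi_U\|_{0,\Gamma_1}\le2^{-\ell/6}.\tag{7.2}$$

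Finally, we show by induction that criterion 3 adds only leading edges. Suppose this is true before level $\ell$, and let $t_j\le\ell<t_{j+1}$. For each $i<j$, Lemma 6.2 with $\varrho=a_i/2$ gives $t_{i+1}-t_i\ge i+1$. Hence, $\ell\ge j^2/2$. By (7.2) and the choice of $\delta_0$,

$$\|\psi^{(2)}-M_\ell\psi^{(2)}\|_{0,\Gamma_1}\le\tau q^{j+1}.$$

Lemma 6.1 with $A=\tau$ completes the induction. For $\ell\ge1$, it also gives

$$\|\sigma-\sigma_\ell\|_{0,\Gamma_1}=\alpha\|u^d-M_\ell u^d\|_{0,\Gamma_1}\ge\tfrac12\alpha\tau q^{\sqrt{2\ell}}.$$

The assertion follows from (7.2). □

We leave open whether fixed data can make the error in the state equally slow, and whether Theorem 5.1 extends to the non-nested refinement (RG).
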